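# On Morrey inequalities for Scaled MMD critics

Claude

*Autonomous unpublished manuscript*

## Abstract

The Scaled MMD is a GAN loss that controls its critic only through an expected squared gradient. It is known to be continuous when every layer of the critic is well-conditioned and no layer widens. We determine which layers need these hypotheses, when the gradient is measured on noised data. Our main tool is a Morrey inequality whose constant does not depend on the dimension: any network $f$ with one hidden layer of $m$ units satisfies $|f(x)-f(y)|^2\le 16e\,m\,\|x-y\|\,\mathbb E_{\mathcal N(x,I)}\|\nabla f\|^2$ for $\|x-y\|\le1$, whatever its weights. For such critics, the largest loss at Wasserstein distance $t$ has exact order $\min\{1,\sqrt{mt}\}$. In a deep critic, the hypotheses can be dropped at the last hidden layer, and at no earlier one. If they are dropped earlier, the loss is continuous exactly at the targets giving no mass to any affine subspace of codimension two.

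## 1 Introduction

A loss for a generative adversarial network should tend to zero as the model approaches the target. Lipschitz critics guarantee this [2], but a Lipschitz bound is hard to impose. Many methods penalize the critic's gradient on average instead [10, 12, 14, 18].

Arbel, Sutherland, Bińkowski and Gretton [1] showed that the architecture can make up the difference. Their Scaled Maximum Mean Discrepancy (SMMD) divides an MMD by an average gradient norm of the feature network. They proved that it is bounded by a multiple of the Wasserstein distance if the layers never widen and have bounded condition numbers. The gradient of such a network has comparable size everywhere, so its average controls its maximum. They also gave two examples in which this control is lost, one for each hypothesis.

Those examples defeat the proof, but they do not decide whether the loss is continuous. We ask: *which layers of a critic must be well-conditioned and non-widening for the Scaled MMD to be continuous?*

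Classical analysis is discouraging. Morrey's inequality gives a modulus of continuity from a gradient in $L^p(\mathbb R^d)$ only when $p>d$, and here $p=2$. The regularity estimates we know for networks also restrict the weights. The Hölder embeddings of Grohs and Voigtlaender [9] require bounds on their size. The Gaussian inverse inequalities of Mao, Shi and Zhou [11] depend on the separation of the neurons, the size of the biases, and the dimension. Milne and Nachman [13] identify what a gradient-penalized loss computes, but for nonparametric critics and distributions with bounded densities.

In this paper, we show that a bound on the width is enough when there is one hidden layer. These networks obey the one-dimensional Morrey inequality in every dimension, at the sharp cost of the square root of the width. In particular, the loss is continuous for both examples of [1]. We then find the exact order of the loss for deep critics, at targets with an atom and at targets with a bounded, compactly supported density, and we identify all of its points of continuity.

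Several ingredients come from elsewhere. That flattened Hermite tensors of a shallow network have low rank is a known route to approximation lower bounds, used for instance by Bruna [5]. Radial functions are a standard obstruction for ridge sums [7], studied under the Gaussian measure in [4]. We use low rank to bound a trace, and so a point value. Our local estimate combines ridge polynomials on the ball [16] with a translation argument of Borwein and Erdélyi [3], and our discontinuous examples use the familiar pyramid function [e.g. 15].

Section 2 defines the losses and shows how continuity can fail. Section 3 gives the results.

## 2 Scaled MMD losses with network critics

All distributions are on $\mathbb R^d$, $d\ge2$, and have a finite first moment. We write $\mathcal W$ for the Wasserstein-1 distance, $\phi\#\mathbb P$ for a pushforward, and $Z$ for a standard Gaussian vector. Take the top-level kernel $K(a,b)=e^{-(a-b)^2/2}$ and $\lambda>0$. The Scaled MMD [1] of a feature map $\phi:\mathbb R^d\to\mathbb R$ is
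$$
\operatorname{SMMD}_\phi(\mathbb P,\mathbb Q)=\frac{\operatorname{MMD}_K(\phi\#\mathbb P,\phi\#\mathbb Q)}{\sqrt{1+\lambda+\mathcal E(\phi)}},\qquad \mathcal E(\phi)=\mathbb E_\mu\|\nabla\phi\|^2 .
$$
Here $\operatorname{MMD}_K$ is the distance between mean embeddings in the reproducing kernel Hilbert space $\mathcal H_K$. The continuity theorem of [1] needs $\mu$ to have a density, and its authors suggest adding Gaussian noise to the target. Unless stated otherwise, we therefore fix $\tau>0$ and take
$$\mu=\mathbb P*\mathcal N(0,\tau^2I).$$

The feature map is a fully-connected network with widths $d=d_0,d_1,\dots,d_L=1$:
$$
h^1(x)=W^1x+b^1,\qquad h^l=W^l\sigma(h^{l-1})+b^l,\qquad \phi=h^L .
$$
The activation is $\sigma(u)=\alpha u+(1-\alpha)u_+$, with $0<\alpha<1$. Our upper bounds extend to vector outputs by summing the pointwise inequalities over coordinates.

A *critic family* is given by the widths, a number $\kappa\ge1$, and a set of *constrained* hidden layers, which must satisfy $\operatorname{cond}(W^l)\le\kappa$. The condition number is the ratio of the largest to the smallest of the $\min(d_l,d_{l-1})$ singular values. All other parameters are free. The loss and its modulus of continuity at $\mathbb P$ are
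$$
\mathcal D(\mathbb P,\mathbb Q)=\sup_\phi\operatorname{SMMD}_\phi(\mathbb P,\mathbb Q),\qquad
\omega_{\mathbb P}(t)=\sup_{\mathcal W(\mathbb P,\mathbb Q)\le t}\mathcal D(\mathbb P,\mathbb Q).
$$
We always have $\mathcal D\le\sqrt2$. The loss is *continuous at* $\mathbb P$ if $\omega_{\mathbb P}(t)\to0$ as $t\to0$.

**Example 1** (DiracGAN [12] in the plane). Let $\mathbb P=\delta_0$ and $\mathbb Q=\delta_y$ in $\mathbb R^2$. The pyramid $\phi_r(x)=(1-\|x\|_1/r)_+$ has squared gradient $2/r^2$ on a set of area $2r^2$, so $\mathcal E(\phi_r)\le2/(\pi\tau^2)$ for all $r$. If $r\le\|y\|$, then $\phi_r(0)=1$ and $\phi_r(y)=0$. For any family containing these pyramids, $\mathcal D(\delta_0,\delta_y)$ stays away from zero as $y\to0$.

Excluding this behavior does not take a Lipschitz bound. A local Hölder bound suffices, and its constant need only be controlled on average.

**Proposition 1.** *Let $G\subseteq\mathbb R^d$ be a Borel set and $r>0$. Suppose $|\phi(x)-\phi(y)|^2\le H(x)\|x-y\|$ whenever $x\in G$ and $\|x-y\|\le r$, where $H\ge0$ and $\mathbb E_{\mathbb P}H\le M\mathcal E(\phi)$. Then, with $\mathcal W=\mathcal W(\mathbb P,\mathbb Q)$,*
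$$
\operatorname{SMMD}_\phi(\mathbb P,\mathbb Q)\le\sqrt{M\mathcal W}+\sqrt2\,\big(\mathcal W/r+\mathbb P(G^c)\big).
$$

*Proof.* Let $(X,Y)$ be an optimal coupling. Since $\|K(a,\cdot)-K(b,\cdot)\|_{\mathcal H_K}\le\min\{\sqrt2,|a-b|\}$,
$$
\operatorname{MMD}_K(\phi\#\mathbb P,\phi\#\mathbb Q)\le\mathbb E\min\{\sqrt2,|\phi(X)-\phi(Y)|\}.\tag{1}
$$
By Cauchy–Schwarz, the event $\{X\in G,\ \|X-Y\|\le r\}$ contributes at most $\sqrt{M\mathcal E(\phi)\mathcal W}$. Its complement has probability at most $\mathbb P(G^c)+\mathcal W/r$. Now divide by $\sqrt{1+\lambda+\mathcal E(\phi)}$. ∎

## 3 Continuity without conditioning

The results of this section are proved in Appendix A.

### 3.1 A Morrey inequality for ridge sums

Let $\mathcal R_m$ be the set of functions $f(x)=\sum_{i=1}^mg_i(\theta_i\cdot x)$, where the $\theta_i$ are unit vectors and each *profile* $g_i$ is locally Lipschitz with a derivative of at most polynomial growth. It contains all networks with one hidden layer of width $m$ and any of the usual activations.

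**Theorem 1.** *For every dimension $d$, every $f\in\mathcal R_m$, and all $x,y$ with $\|x-y\|\le\tau$,*
$$
|f(x)-\mathbb Ef(x+\tau Z)|^2\le(\log2)\,m\,\tau^2\;\mathbb E\|\nabla f(x+\tau Z)\|^2,\tag{2}
$$
$$
|f(x)-f(y)|^2\le16e\,m\,\tau\,\|x-y\|\;\mathbb E\|\nabla f(x+\tau Z)\|^2.\tag{3}
$$
*The constant $\log2$ is optimal whenever $m\le d$. Whenever $d\ge2$ and $0<\|x-y\|\le\tau/m$, the constant $16e$ cannot be lowered below $1/4$.*

The theorem does not follow by treating each ridge separately, because nearly parallel ridges can have huge gradients that cancel in the sum. Note also that in high dimension the gradient is sampled at distance about $\tau\sqrt d$ from $x$. It still controls $f$ at $x$, with no loss in $d$.

### 3.2 Critics with one hidden layer

**Theorem 2.** *Consider the family of all networks with one hidden layer of width $m$. For all $\mathbb P$ and $\mathbb Q$,*
$$
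\mathcal D(\mathbb P,\mathbb Q)\le7\sqrt{m\,\tau\,\mathcal W(\mathbb P,\mathbb Q)}+\sqrt2\,\mathcal W(\mathbb P,\mathbb Q)/\tau .
$$
*If $m\ge3$, then $\mathcal D(\delta_0,\delta_y)\ge c_\lambda\min\{1,\tau,\sqrt{m\tau\|y\|}\}$ for all $y$, where $c_\lambda>0$ depends only on $\lambda$. Thus, for $m\ge3$ and all $t>0$,*
$$
\sup_{\mathbb P}\omega_{\mathbb P}(t)\asymp\min\{1,\sqrt{mt}\},
$$
*with constants depending only on $\lambda$ and $\tau$.*

The width therefore sets the resolution of the loss. Some pairs at Wasserstein distance $1/m$ have loss of order one, and no pairs that are much closer do.

### 3.3 Deep critics

Call hidden layer $l$ *regular* if it is constrained and $d_l\le d_{l-1}$. These are the hypotheses of [1]. Each family has one of three types:

- **Type I:** all hidden layers are regular.
- **Type II:** the last hidden layer is the only irregular one.
- **Type III:** some hidden layer before the last is irregular.

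For lower bounds only, we assume:

**(A)** All hidden widths are at least $4$. If the first irregular layer $\ell$ is constrained, then $d_\ell\ge d_{\ell-1}+2$.

**Theorem 3.** *Families of Type I satisfy $\mathcal D\le(\kappa/\alpha)^{L-1}\mathcal W$. Families of Type II satisfy $\mathcal D\le C\sqrt{d_{L-1}\mathcal W}$, with $C$ independent of $\mathbb P$, $\mathbb Q$ and $d_{L-1}$. Under (A), the exact order of $\omega_{\mathbb P}(t)$ as $t\to0$ is as follows.*

| Target | Type I | Type II | Type III |
|---|---|---|---|
| any $\mathbb P$ with an atom | $t$ | $t^{1/2}$ | $1$ |
| any $\mathbb P$ with a bounded, compactly supported density | $t$ | $t^{3/4}$ | $t^{2/3}$ |

The Type I upper bound is Theorem 1 of [1], up to its constant. The other two columns answer our question: under (A), the loss is continuous at every target if and only if all hidden layers before the last are regular.

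We can also say where a Type III loss jumps, and by how much. Let $a(\mathbb P)=\sup_A\mathbb P(A)$, where $A$ ranges over affine subspaces of codimension two.

**Theorem 4.** *Every family satisfies $\lim_{t\to0}\omega_{\mathbb P}(t)\le C\,a(\mathbb P)$. Under (A), a family of Type III satisfies $\omega_{\mathbb P}(t)\ge c\,a(\mathbb P)$ for all $t>0$, so its loss is continuous at $\mathbb P$ if and only if $a(\mathbb P)=0$. The constants $c,C>0$ do not depend on $\mathbb P$.*

**What scaling achieves.** Without the scaling, the optimized MMD over a Type II or III family satisfying (A) is discontinuous as soon as $\mathbb P$ gives mass to a hyperplane (Appendix A.3). For Type II, scaling removes every discontinuity. For Type III, it gains exactly one codimension. The remaining discontinuities include all finite datasets, and all image distributions in which two given pixels are both saturated with positive probability.

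**Conditioning is not enough.** Our lower bounds use condition number exactly $1$ in every constrained layer. So if a critic has two or more hidden layers of width at least $4$, and $d_1\ge d+2$, even orthogonal weights do not restore continuity.

**Penalizing on the data alone.** The experiments of [1] use $\mu=\mathbb P$. If $\mathbb P$ has a density whose logarithm is Lipschitz, this choice gives $\omega_{\mathbb P}(t)=O(t^{2/3})$ for every family. That order is exact for Type III under (A); see Appendix A.3.

## 4 Conclusion

An expected gradient penalty controls a ridge sum pointwise, with a constant set by its width alone. As a result the Scaled MMD tolerates one arbitrary hidden layer, provided it is the last. An earlier one lets the critic concentrate on a subspace of codimension two at bounded cost.

These results concern the supremum over a family, which training may not reach. The lower bounds are for fully-connected layers, and do not cover a first irregular layer that is constrained and widens by exactly one unit. The best constant in (3) also remains to be found.

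## A Proofs

We first recall some facts about Hermite expansions [17]. Define $\mathrm{He}_k$ by $e^{su-s^2/2}=\sum_k\mathrm{He}_k(u)s^k/k!$. Write $\|h\|_2^2=\mathbb Eh(Z)^2$, and let $h_k$ be the Hermite component of $h$ of degree $k$. For unit vectors $\theta,\theta'$, and for $f$ in the Gaussian Sobolev space,
$$
\mathbb E\big[\mathrm{He}_k(\theta\cdot Z)\,\mathrm{He}_l(\theta'\cdot Z)\big]=\mathbf 1_{k=l}\,k!\,(\theta\cdot\theta')^k,\qquad
\mathbb E\|\nabla f(Z)\|^2=\sum_kk\|f_k\|_2^2 .\tag{4}
$$
Put $\gamma_j=\mathrm{He}_{2j}(0)^2/(2j)!=4^{-j}\binom{2j}j$. For $0\le z<1$ and $0\le r\le1$,
$$
\sum_{j\ge0}\gamma_jz^j=\frac1{\sqrt{1-z}},\qquad
\sum_{j\ge1}\gamma_j\frac{1-(1-r^2)^j}{2j}=\log(1+r).\tag{5}
$$
The first identity is the binomial series. It gives $\sum_{j\ge1}\gamma_j\,r(1-r^2)^{j-1}=1/(1+r)$ for $0<r<1$, and integrating yields the second.

A *hat* is a function $T_w(u)=(1-|u|/w)_+$. It takes three hidden units, since
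$$
\sigma(u+w)-2\sigma(u)+\sigma(u-w)=(1-\alpha)\,w\,T_w(u).\tag{6}
$$
We write $\operatorname{avg}_B$ for the Lebesgue average over a ball $B$, and $c_K=\|K(1,\cdot)-K(0,\cdot)\|_{\mathcal H_K}>0$.

### A.1 Ridge sums and shallow critics

**Proof of Theorem 1.** The class $\mathcal R_m$ is invariant under invertible affine changes of variable, so we may take $x=0$ and $\tau=1$. Let $\Gamma_f(z)^2=\mathbb E\|\nabla f(z+Z)\|^2$, and fix $0<r\le1$.

Let $h$ be a sum of $m$ ridge functions with profiles in $L^2(\mathcal N(0,1))$. Lemma 2 below, Cauchy–Schwarz and (5) give
$$
|\mathbb Eh(rZ)|^2\le m\|h\|_2^2\sum_{j\ge0}\gamma_j(1-r^2)^{2j}=\frac{m\|h\|_2^2}{r\sqrt{2-r^2}}\le\frac mr\|h\|_2^2.\tag{7}
$$

For $0<\varepsilon<r$, Lemma 2 also gives
$$
\mathbb Ef(\varepsilon Z)-\mathbb Ef(rZ)=\sum_{j\ge1}\big[(1-\varepsilon^2)^j-(1-r^2)^j\big]f_{2j}(0).
$$
The square of the bracket is at most $1-(1-r^2)^j$, and $f_{2j}(0)^2\le m\gamma_j\|f_{2j}\|_2^2$. Apply Cauchy–Schwarz with weights $2j$, use (4) and (5), and let $\varepsilon\to0$. This yields
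$$
|f(0)-\mathbb Ef(rZ)|^2\le m\log(1+r)\,\Gamma_f(0)^2.\tag{8}
$$
The case $r=1$ is (2).

Now let $F(z)=\mathbb Ef(z+rZ)$. Applying (8) to $f(z+\cdot)$, and (7) to its directional derivatives, we get
$$
|f(z)-F(z)|\le\sqrt{mr}\,\Gamma_f(z),\qquad\|\nabla F(z)\|\le\sqrt{m/r}\,\Gamma_f(z).
$$
For $0<s\le2$, the choice $r=s/2$ therefore gives
$$
|f(0)-f(se_1)|^2\le m\Big(2\sqrt r+\frac s{\sqrt r}\Big)^2\max_{0\le v\le s}\Gamma_f(ve_1)^2=8ms\max_{0\le v\le s}\Gamma_f(ve_1)^2.\tag{9}
$$

It remains to move the center of the Gaussian to the origin. Rotate so that $y=te_1$ with $t\le1$, and let $S=\operatorname{diag}(2^{-1/2},1,\dots,1)$. Apply (9) to $f\circ S$ with $s=\sqrt2\,t$. Since $\|S\|\le1$,
$$
|f(0)-f(y)|^2\le8\sqrt2\,mt\max_{0\le v\le t}\mathbb E\|\nabla f(ve_1+SZ)\|^2 .
$$
The law of $ve_1+SZ$ has density $\sqrt2\exp(z_1^2/2-(z_1-v)^2)\le\sqrt2\,e^{v^2}\le\sqrt2\,e$ with respect to that of $Z$. This proves (3).

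For the optimality of (2), let $m\le d$ and take
$$
f(x)=\sum_{i=1}^m\sum_{j=1}^J\frac{\mathrm{He}_{2j}(0)}{2j\,(2j)!}\,\mathrm{He}_{2j}(x_i).
$$
Both $f(0)-\mathbb Ef(Z)$ and $\Gamma_f(0)^2$ equal $m\sum_{j\le J}\gamma_j/(2j)$, which tends to $m\log2$ as $J\to\infty$. The last claim of the theorem is Lemma 3 with $k=m$, for which $w=\|x-y\|/2$. ∎

**Proof of Theorem 2.** By (3), Proposition 1 applies with $G=\mathbb R^d$, $r=\tau$, and $H(x)=16e\,m\tau\,\mathbb E\|\nabla\phi(x+\tau Z)\|^2$. Here $\mathbb E_{\mathbb P}H=16e\,m\tau\,\mathcal E(\phi)$ and $16e<49$, which gives the upper bound.

For the lower bound, take $\phi$ from Lemma 3 with $k=\lfloor m/3\rfloor\ge m/5$. It belongs to the family by (6). Its MMD between $\delta_0$ and $\delta_y$ is $c_K$, and $\mathcal E(\phi)\le\max\{20/(m\tau\|y\|),\,2/\tau^2\}$. The final statement follows from the two bounds, since $\mathcal D\le\sqrt2$ and $t\le\sqrt{mt}$ for $t\le1$. ∎

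**Lemma 2.** *Let $h(x)=\sum_{i=1}^mg_i(\theta_i\cdot x)$, with unit vectors $\theta_i$ and $g_i\in L^2(\mathcal N(0,1))$. For $j\ge0$ and $0<r\le1$,*
$$
h_{2j}(0)^2\le m\,\gamma_j\,\|h_{2j}\|_2^2,\qquad\mathbb Eh(rZ)=\sum_{j\ge0}(1-r^2)^jh_{2j}(0).
$$

*Proof.* Expand $g_i=\sum_kc_{i,k}\mathrm{He}_k$, so that $h_k(x)=\sum_ic_{i,k}\mathrm{He}_k(\theta_i\cdot x)$. Regard $\theta_i^{\otimes j}$ as a unit vector in $\mathbb R^{d^j}$, and define the symmetric matrix
$$
M=\sum_{i=1}^mc_{i,2j}\,\theta_i^{\otimes j}\big(\theta_i^{\otimes j}\big)^{\mathsf T}.
$$
Then $h_{2j}(0)=\mathrm{He}_{2j}(0)\operatorname{tr}M$, and $\|h_{2j}\|_2^2=(2j)!\,\|M\|_F^2$ by (4). Since $M$ has at most $m$ nonzero eigenvalues, $(\operatorname{tr}M)^2\le m\|M\|_F^2$. This is the first claim.

For $U\sim\mathcal N(0,1)$, the generating function gives $\mathbb E\,\mathrm{He}_k(rU)=(1-r^2)^{k/2}\mathrm{He}_k(0)$, which vanishes for odd $k$. The law of $rU$ has density at most $1/r$ with respect to that of $U$. We may therefore integrate the expansion of each $g_i$ term by term, which gives the second claim. ∎

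**Lemma 3.** *Let $d\ge2$, $k\ge1$, $y\ne0$, and $w=\min\{\|y\|/2,\tau/k\}$. There is an average $\phi$ of $k$ hats $T_w(\theta_i\cdot x)$ with $\phi(0)=1$, $\phi(y)=0$, and $\mathbb E\|\nabla\phi(\tau Z)\|^2\le2/(k\tau w)$.*

*Proof.* Take $y=\|y\|e_1$ and $\theta_i=\cos(i/k)e_1+\sin(i/k)e_2$ for $1\le i\le k$. Then $\phi(0)=1$, and $\phi(y)=0$ because $\theta_i\cdot y\ge\|y\|\cos1\ge w$.

Let $U_i=\tau\theta_i\cdot Z$. The diagonal terms satisfy $\mathbb E\,T_w'(U_i)^2\le1/(\tau w)$. For $i\ne j$, let $\rho=\theta_i\cdot\theta_j\in(0,1)$ and $s=\sin(|i-j|/k)\ge5|i-j|/(6k)$. The density $p$ of $(U_i,U_j)$ is at most $1/(2\pi\tau^2s)$, so for $u,v\ge0$,
$$
0\le p(u,v)-p(u,-v)=p(u,v)\big(1-e^{-2\rho uv/(\tau^2s^2)}\big)\le\frac{uv}{\pi\tau^4s^3}.
$$
Hence
$$
0\le\mathbb E\,T_w'(U_i)T_w'(U_j)=\frac2{w^2}\int_0^w\!\!\int_0^w\big(p(u,v)-p(u,-v)\big)\,du\,dv\le\frac{w^2}{2\pi\tau^4s^3}.
$$
The sum of these terms over $j\ne i$ is at most $k^3w^2/\tau^4$, because $(6/5)^3\zeta(3)<\pi$. As $kw\le\tau$, this is at most $1/(\tau w)$. Summing over $i$ and dividing by $k^2$ finishes the proof. ∎

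### A.2 Moduli of continuity for deep critics

In this subsection, constants may depend on the family, $\lambda$ and $\tau$. In the entries of the table they may also depend on $\mathbb P$. We prove Theorem 4 first, since Theorem 3 uses one of its estimates. Lemmas 4 to 7 follow the two proofs.

**Proof of Theorem 4.** For $0<r\le1$, let $a_r(\mathbb P)=\sup_A\mathbb P\{x:\operatorname{dist}(x,A)<r\}$, again over affine subspaces of codimension two. Let $\beta_r$ be the smallest constant such that $\mathbb P*\operatorname{Uniform}(B(0,r))\le\beta_r\mu$. It is finite because the Gaussian density is bounded below on $B(0,r)$.

Given $\phi$, let $G$ be the set of points at distance at least $r$ from all the subspaces of Lemma 6. Then $\mathbb P(G^c)\le N^2a_r(\mathbb P)$. For $x\in G$, the function $\phi$ agrees on $B(x,r)$ with an element of $\mathcal R_{N+1}$. By Lemma 4, Proposition 1 applies with radius $r/2$ and $H(x)=Cr\operatorname{avg}_{B(x,r)}\|\nabla\phi\|^2$. Thus
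$$
\mathcal D(\mathbb P,\mathbb Q)\le C\Big(a_r(\mathbb P)+\sqrt{r\beta_r\mathcal W}+\mathcal W/r\Big).\tag{10}
$$
In particular, $\lim_{t\to0}\omega_{\mathbb P}(t)\le Ca^*$, where $a^*=\lim_{r\to0}a_r(\mathbb P)$.

We claim that $a^*\le a(\mathbb P)$. Suppose $a^*>0$, and choose $r_n\to0$ and subspaces $A_n$ whose $r_n$-neighborhoods have mass tending to $a^*$. By tightness, the $A_n$ eventually meet a fixed ball, so a subsequence converges to a subspace $A$ of codimension two. For any $R,\varepsilon>0$, the part of the $r_n$-neighborhood of $A_n$ inside $B(0,R)$ eventually lies within distance $\varepsilon$ of $A$. Letting $R\to\infty$ and then $\varepsilon\to0$ gives $\mathbb P(A)\ge a^*$.

For the lower bound, fix $A$ of codimension two and take $\phi_r$ from Lemma 7 with $q=2$. As $r\to0$, we have $\phi_r\to\mathbf 1_A$ pointwise while $\mathcal E(\phi_r)\le C$. By dominated convergence, the MMD tends to $c_K|\mathbb P(A)-\mathbb Q(A)|$. So $\mathcal D(\mathbb P,\mathbb Q)\ge c\,|\mathbb P(A)-\mathbb Q(A)|$. Only countably many subspaces parallel to $A$ have positive mass, so there are arbitrarily small translates $\mathbb Q$ of $\mathbb P$ with $\mathbb Q(A)=0$. Hence $\omega_{\mathbb P}(t)\ge c\,\mathbb P(A)$ for all $t>0$. ∎

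**Proof of Theorem 3.** The activation is positively homogeneous, so a scale factor can be moved from each layer to the next without changing $\phi$ or any condition number. In the upper bounds, we may thus assume $\|W^l\|=1$ in all regular layers.

*Type I.* Here $\phi$ is $\|W^L\|$-Lipschitz. Lemma 5(i) gives $\|\nabla\phi\|\ge(\alpha/\kappa)^{L-1}\|W^L\|$ almost everywhere, and the upper bound follows from (1). This is the argument of [1].

For the lower bound, take $\phi(x)=\sigma^{\circ(L-1)}(x_1)$ and a point $y$ with $\phi\#\mathbb P\ne\delta_{\phi(y)}$. For $\mathbb Q=(1-s)\mathbb P+s\delta_y$, the Wasserstein distance is $O(s)$, while the SMMD is a positive multiple of $s$.

*Upper bounds for Type II.* Let $m=d_{L-1}$. The network is an element of $\mathcal R_m$ composed with $L-2$ regular layers. By Lemmas 4 and 5(ii), there are $C,c_0>0$, independent of $m$, such that for all $x$ and $\rho>0$,
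$$
|\phi(x)-\phi(y)|^2\le Cm\rho\,\|x-y\|\operatorname{avg}_{B(x,\rho)}\|\nabla\phi\|^2\qquad\text{if }\|x-y\|\le c_0\rho.\tag{11}
$$
For $\rho=1$, the average is at most $C\,\mathbb E\|\nabla\phi(x+\tau Z)\|^2$. Proposition 1 gives $\mathcal D\le C(\sqrt{m\mathcal W}+\mathcal W)$. Since $\mathcal D\le\sqrt2$, we get $\mathcal D\le C\sqrt{m\mathcal W}$.

Now let $\mathbb P$ have a bounded, compactly supported density. We may assume $\mathcal E=\mathcal E(\phi)>0$, since otherwise $\phi$ is constant. Let $u$ equal $\|\nabla\phi\|^2$ within distance $1$ of the support of $\mathbb P$, and zero elsewhere. The density of $\mu$ is bounded below on that set, so $\int u\le C\mathcal E$. Let $u^*(x)=\sup_\rho\operatorname{avg}_{B(x,\rho)}u$. The Hardy–Littlewood inequality [8] states that $\operatorname{vol}\{u^*>s\}\le C_d\,s^{-1}\int u$. Therefore
$$
\mathbb P\{u^*>\Lambda^2\mathcal E\}\le C/\Lambda^2\qquad\text{for all }\Lambda>0.
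$$
For $x$ in the support and $s=\|x-y\|\le c_0$, apply (11) with $\rho=1$ and with $\rho=s/c_0$:
$$
|\phi(x)-\phi(y)|^2\le C\min\{s\,\mathcal E,\ s^2u^*(x)\}.
$$
In (1), use the second bound where $u^*(X)\le\Lambda^2\mathcal E$, and the first bound with Cauchy–Schwarz elsewhere. The event $\|X-Y\|>c_0$ contributes at most $\sqrt2\,\mathcal W/c_0$. We obtain
$$
\mathcal D\le C\big(\Lambda\mathcal W+\sqrt{\mathcal W}/\Lambda+\mathcal W\big).
$$
Taking $\Lambda=\mathcal W^{-1/4}$ gives $\omega_{\mathbb P}(t)=O(t^{3/4})$.

*Upper bounds for Type III.* For a target with an atom, use $\mathcal D\le\sqrt2$. For a bounded, compactly supported density, $a_r(\mathbb P)\le Cr^2$. Also $\sup_{r\le1}\beta_r<\infty$, because the measures $\mathbb P*\operatorname{Uniform}(B(0,r))$ have uniformly bounded densities on a common compact set, where the density of $\mu$ is bounded below. Taking $r=t^{1/3}$ in (10) gives $\omega_{\mathbb P}(t)=O(t^{2/3})$.

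*Lower bounds at an atom.* Type III is covered by Theorem 4. For Type II, let $A$ be a hyperplane through an atom of mass $p$. Form $\mathbb Q$ by moving that atom a distance $t$ perpendicular to $A$. Take $\phi_r$ from Lemma 7 with $q=1$ and $r=ct$, so that $\phi_r$ vanishes at the new position. The MMD is $pc_K$ and $\mathcal E(\phi_r)\le C/t$. Hence $\omega_{\mathbb P}(t)\ge c\sqrt t$ for $t\le1$.

*Lower bounds at a density.* Let $q=1$ for Type II and $q=2$ for Type III. Translate so that the marginal density of $(x_1,\dots,x_q)$ has a Lebesgue point at $0$ with positive value. Take $g$ and $\phi_r$ from Lemma 7 for $A=\{x_1=\dots=x_q=0\}$. In these $q$ coordinates, $\{g<r\}$ and $\{r/2\le g<r\}$ are dilates of fixed bounded sets of positive volume. Both therefore have $\mathbb P$-mass of exact order $r^q$ as $r\to0$.

Form $\mathbb Q$ by projecting the mass in $\{g<r\}$ orthogonally onto $A$. Then $\mathcal W(\mathbb P,\mathbb Q)\le Cr^{q+1}$. Testing against the unit vector $K(1,\cdot)\in\mathcal H_K$ gives
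$$
\operatorname{MMD}_K(\phi_r\#\mathbb P,\phi_r\#\mathbb Q)\ge\mathbb E_{\mathbb P}\big[(1-K(1,\phi_r))\mathbf 1_{g<r}\big]\ge(1-e^{-1/8})\,\mathbb P\{r/2\le g<r\}\ge cr^q .
$$
Since $\mathcal E(\phi_r)\le Cr^{q-2}$, we get $\mathcal D(\mathbb P,\mathbb Q)\ge cr^{1+q/2}$. Thus $\omega_{\mathbb P}(t)\ge c\,t^{(q+2)/(2q+2)}$ for small $t$. The exponent is $3/4$ for $q=1$ and $2/3$ for $q=2$. ∎

**Lemma 4.** *For $f\in\mathcal R_m$ on $\mathbb R^n$ and $\|x-y\|\le\rho/2$,*
$$
|f(x)-f(y)|^2\le C_n\,m\,\rho\,\|x-y\|\operatorname{avg}_{B(x,\rho)}\|\nabla f\|^2 .
$$

*Proof.* Take $x=0$ and $\rho=1$. Write $B_s=B(0,s)$ and $J=\int_{B_1}\|\nabla f\|^2$. Let $V_k$ be the space of polynomials of degree at most $k$ that are orthogonal in $L^2(B_1)$ to all polynomials of degree less than $k$. Let $\Pi_k$ be the projection onto $V_k$, and set $\Delta_j=\sum_{2^j\le k<2^{j+1}}\Pi_kf$.

*Step 1: $\Delta_j$ lies in a small space.* Let $X$ be uniform on $B_1$. The conditional mean of a monomial $X_1^a\prod_{i\ge2}X_i^{\nu_i}$ given $X_1=u$ is a multiple of $u^a(1-u^2)^{|\nu|/2}$, and is zero when $|\nu|$ is odd. So conditioning on $\theta\cdot X$ maps polynomials to polynomials without raising the degree. If $\pi_k$ is the $k$th orthogonal polynomial for the law of $X_1$, it follows that $\pi_k(\theta\cdot x)\in V_k$.

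Expanding the profiles in the $\pi_k$ shows that $\Pi_kf$ is a combination of the $\pi_k(\theta_i\cdot x)$. Thus $\Delta_j$ and its directional derivatives lie in
$$
U_j=\operatorname{span}\{(\theta_i\cdot x)^k:\ i\le m,\ 0\le k<2^{j+1}\}.
$$
This space is translation-invariant and has dimension at most $m2^{j+1}$.

*Step 2: point values in $U_j$.* Let $(u_i)$ be an orthonormal basis of $U_j$ in $L^2(B_{1/8})$. Since $\int_{B_{1/8}}\sum_iu_i^2=\dim U_j$, some $z_0\in B_{1/8}$ has $\sum_iu_i(z_0)^2\le C_nm2^j$. By Cauchy–Schwarz, $u(z_0)^2\le C_nm2^j\int_{B_{1/8}}u^2$ for all $u\in U_j$. Applying this to translates gives
$$
u(z)^2\le C_nm2^j\int_{B_{3/4}}u^2\qquad\text{for all }u\in U_j,\ \|z\|\le1/2.\tag{12}
$$

*Step 3: the size of $\Delta_j$.* We use the classical operator $\mathcal Lv=-\operatorname{div}((I-xx^{\mathsf T})\nabla v)$ on the ball [6]. For Lipschitz $u$ and polynomial $v$,
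$$
\mathfrak q(u,v):=\int_{B_1}\nabla u^{\mathsf T}(I-xx^{\mathsf T})\nabla v=\int_{B_1}u\,\mathcal Lv,
$$
because $(I-xx^{\mathsf T})x=0$ on the sphere. If $v$ is homogeneous of degree $k$, then $\mathcal Lv=k(k+n)v-\operatorname{div}\nabla v$. Since $\mathcal L$ is symmetric and does not raise degrees, it acts on $V_k$ as multiplication by $k(k+n)$.

It follows that $\mathfrak q(f,\Delta_j)=\mathfrak q(\Delta_j,\Delta_j)$, so by Cauchy–Schwarz $\mathfrak q(\Delta_j,\Delta_j)\le\mathfrak q(f,f)\le J$. Therefore
$$
\int_{B_1}\Delta_j^2\le4^{-j}J,\qquad\int_{B_{3/4}}\|\nabla\Delta_j\|^2\le\tfrac{16}7J .
$$

*Step 4: summation.* By (12), for $\|z\|\le1/2$ we have $|\Delta_j(z)|\le C_n\sqrt{mJ}\,2^{-j/2}$ and $\|\nabla\Delta_j(z)\|\le C_n\sqrt{mJ}\,2^{j/2}$. So $\sum_j\Delta_j$ converges there uniformly, to its $L^2$ limit $f-\Pi_0f$. Finally,
$$
|f(0)-f(y)|\le C_n\sqrt{mJ}\sum_{j\ge0}\min\{2^{-j/2},\|y\|2^{j/2}\}\le C_n\sqrt{mJ\|y\|}.\qquad∎
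$$

**Lemma 5.** *Let $R(x)=\sigma(Wx+b)$, where $W\in\mathbb R^{n\times p}$, $n\le p$, $\|W\|=1$ and $\operatorname{cond}(W)\le\kappa$. Let $\eta=\alpha/\kappa$, and let $F:\mathbb R^n\to\mathbb R$ be Lipschitz.*

*(i) $\|\nabla(F\circ R)(x)\|\ge\eta\|\nabla F(R(x))\|$ for almost every $x$.*

*(ii) If $F$ satisfies (11) with constants $C$ and $c_0$, then $F\circ R$ satisfies it with constants $C_{p,\eta}C$ and $c_0\eta/2$.*

*Proof.* The map $R$ is constant along $\ker W$. For each $x$, the map $v\mapsto R(x+v)$ is a bijection from $(\ker W)^\perp$ to $\mathbb R^n$ that multiplies distances by factors in $[\eta,1]$. So preimages of null sets under $R$ are null, and the chain rule holds almost everywhere. It gives $\nabla(F\circ R)(x)=W^{\mathsf T}D\,\nabla F(R(x))$, where $D$ is diagonal with entries in $\{\alpha,1\}$. This proves (i).

The same bijection has Jacobian at most $1$, and maps $\{\|v\|<\rho/2\}$ onto a set containing $B(R(x),\eta\rho/2)$. The ball $B(x,\rho)$ contains the product of balls of radius $\rho/2$ in $\ker W$ and $(\ker W)^\perp$. By Fubini's theorem, change of variables and (i),
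$$
\operatorname{avg}_{B(R(x),\eta\rho/2)}\|\nabla F\|^2\le C_{p,\eta}\operatorname{avg}_{B(x,\rho)}\|\nabla(F\circ R)\|^2 .
$$
Now apply (11) to $F$ at $R(x)$ with radius $\eta\rho/2$, and use that $R$ is $1$-Lipschitz. ∎

**Lemma 6.** *There is an $N$, depending only on the widths, with the following property. For each network $\phi$ there are at most $N^2$ affine subspaces of codimension two such that, on any open ball missing all of them, $\phi$ agrees with an element of $\mathcal R_{N+1}$.*

*Proof.* Suppose there are $n$ hidden units. For each of the $2^n$ activation patterns, each unit's input is an affine function of $x$. The zero sets of the nonconstant ones form at most $N=n2^n$ distinct hyperplanes $H_i=\{\theta_i\cdot x=s_i\}$. By induction over the layers, $\phi$ is affine on each cell of their arrangement. Take as subspaces the nonempty intersections $H_i\cap H_j$ with $i\ne j$.

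Let $B$ be an open ball missing these, and let $H_i$ meet $B$. The convex set $H_i\cap B$ misses the other hyperplanes, so it lies in one cell of their arrangement. Within that cell, $\phi$ is continuous and is affine on each side of $H_i$. Hence $\phi-c_i(\theta_i\cdot x-s_i)_+$ is affine on the cell for some $c_i$. Subtracting these terms for all $H_i$ that meet $B$ leaves a function that is locally affine on $B$, and therefore affine on $B$. ∎

**Lemma 7.** *Assume (A). Let $q=1$ and the family be of Type II or III, or let $q=2$ and the family be of Type III. For every affine subspace $A$ of codimension $q$, the family contains $\phi_r=(1-g/r)_+$ for all $r>0$, where $g$ is a positively homogeneous function of the $q$ coordinates normal to $A$. Moreover,*
$$
c\operatorname{dist}(x,A)\le g(x)\le C\operatorname{dist}(x,A),\qquad\mathcal E(\phi_r)\le Cr^{q-2},
$$
*with constants independent of $A$, $r$ and $\mathbb P$.*

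*Proof.* The family is invariant under rigid motions of the input, so let $A=\{x_1=\dots=x_q=0\}$. Let $\ell$ be the first irregular layer. In every other layer we prescribe only one or two orthonormal rows. These extend to a matrix of condition number $1$, by adding orthonormal rows as long as possible and zero rows afterwards.

Let the layers before $\ell$ pass on the first $q$ coordinates, with zero bias. The input to layer $\ell$ then begins with $z=(\sigma^{\circ(\ell-1)}(x_i))_{i\le q}$. Let the first three rows of $W^\ell$ be vectors $v_1,v_2,v_3\in\mathbb R^q$, padded with zeros:
$$
v_i=1/\sqrt3\quad(q=1),\qquad v_i=\sqrt{2/3}\,\big(\cos\tfrac{2\pi i}3,\sin\tfrac{2\pi i}3\big)\quad(q=2).
$$
In both cases $\sum_iv_iv_i^{\mathsf T}=I_q$. If $q=2$, let the fourth unit have zero weights and zero bias. If layer $\ell$ is unconstrained, set its other rows to zero. If it is constrained, add the rows $e_{q+1},\dots,e_{d_{\ell-1}}$, followed by zero rows. This needs $d_{\ell-1}+2$ rows and makes the columns orthonormal.

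For $q=1$, let $g=|z|$. Give the three units biases $r/\sqrt3$, $0$ and $-r/\sqrt3$, and let the next layer have first row $(1,-2,1,0,\dots)/\sqrt6$. By (6), it computes a positive multiple of $\phi_r$.

For $q=2$, give the three units zero bias. Since $\sum_iv_i=0$, the sum of their outputs is
$$
g=\sum_i\sigma(v_i\cdot z)=\tfrac{1-\alpha}2\sum_i|v_i\cdot z|,
$$
which is a norm of $z$. Give hidden layer $\ell+1$ the orthonormal rows $(\mp1,\mp1,\mp1,\sqrt3,0,\dots)/\sqrt6$ and the biases $\pm r/\sqrt6$. Because the fourth unit is zero, these two units output $\sigma(u)$ and $\sigma(-u)$, where $u=(r-g)/\sqrt6$. Now $\sigma(u)+\alpha\sigma(-u)=(1-\alpha^2)u_+$. So a first row proportional to $(1,\alpha,0,\dots)$ in layer $\ell+2$ computes a positive multiple of $\phi_r$.

In both cases, any later layers pass on this nonnegative value, and the output layer rescales it. The function $g$ is Lipschitz and comparable to $\operatorname{dist}(\cdot,A)$, since $\alpha|u|\le|\sigma(u)|\le|u|$. Every $q$-dimensional marginal of $\mu$ has density at most $(2\pi\tau^2)^{-q/2}$. Hence $\mathcal E(\phi_r)\le Cr^{-2}\mu\{g<r\}\le Cr^{q-2}$. ∎

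### A.3 When the setting is changed

**No scaling.** Let $A$ be a hyperplane with $\mathbb P(A)>0$, and take $\phi_r$ from Lemma 7 with $q=1$. As in the proof of Theorem 4, there are arbitrarily small translates $\mathbb Q$ of $\mathbb P$ for which the unscaled MMD tends to $c_K\mathbb P(A)$ as $r\to0$. The unscaled optimized MMD is therefore discontinuous at $\mathbb P$.

**No noise.** Let $\mu=\mathbb P$. Theorem 2 then fails at $\mathbb P=\delta_0$, since a hat that equals $1$ at $y$ and vanishes near $0$ has $\mathcal E=0$.

Suppose instead that $\mathbb P$ has a density whose logarithm is $\Lambda$-Lipschitz. Then $\beta_r\le e^\Lambda$ for $r\le1$. Each two-dimensional marginal density $p$ also has a $\Lambda$-Lipschitz logarithm, so $1\ge p(x)\int_{\mathbb R^2}e^{-\Lambda\|z\|}dz$, that is, $p\le\Lambda^2/(2\pi)$. This gives both $a_r(\mathbb P)\le Cr^2$ and the energy bound of Lemma 7 for $q=2$. The proofs of the upper and lower bounds of order $t^{2/3}$ now apply unchanged.

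**A second hidden layer.** The constant in the Type II bound cannot be independent of the dimension, even with an orthogonal first layer. Let $L=3$, $W^1=I$, $\tau=1$ and $\mathbb P=\delta_0$, with an unconstrained second layer of width $4$. The function $u(x)=d^{-1/2}\sum_i\sigma(x_i)$ is $1$-Lipschitz. Its mean under $\mu$ is $b\sqrt d$, where $b=(1-\alpha)/\sqrt{2\pi}$. For $b\sqrt d>1$, Gaussian concentration gives
$$
\mu\{u\le1\}\le t^2,\qquad t:=e^{-(b\sqrt d-1)^2/4}.
$$
So $\phi=T_t\circ u$ has $\mathcal E(\phi)\le1$. It equals $1$ at the origin and vanishes at $y=t\,d^{-1/2}(1,\dots,1)$. Thus $\mathcal D(\delta_0,\delta_y)\ge c_K/\sqrt{2+\lambda}$, although $\|y\|=t$ is exponentially small in $d$.
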